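\documentclass[graybox]{svmult}
\usepackage{amsmath,amssymb,booktabs}

\def\R{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\dom{\mathop{\rm dom}}
\def\dist{\mathop{\rm dist}\nolimits}
\def\diag{\mathop{\rm diag}}
\def\q{\boldsymbol{q}}
\def\weight{\varpi}
\def\Con{C_{\rm on}}
\def\Coff{C_{\rm off}}

\begin{document}

\title*{Least Action Principles and the\\ Price of Causality in Non-Convex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Causality in Non-Convex Learning}
\institute{}
\maketitle

\abstract{The principle of Least Cognitive Action defines learning as the global minimization of a functional of the whole trajectory of the weights. The minimum is known to exist. However, it depends on the future of the input, and for a non-convex potential it may be out of reach even when that future is given. We determine exactly what each obstruction costs, for nonnegative potentials with curvature between $-\ell$ and $L$. First, we find the best dimension-free factor within which a causal learner can approximate the least action. Every larger factor is achieved by an explicit Cauchy problem, a heavy ball driven by a linear filter of the gradient. Second, we find the corresponding threshold for learners that may inspect the entire signal: above it a bounded number of passes suffices, and below it exponentially many are needed. Third, on an infinite horizon, we prove that the two thresholds coincide precisely when $\ell$ is at least an explicit critical value. In this regime neither foresight nor unlimited computation, taken alone, improves on the filter. For $L$-smooth potentials and weight decay $\kappa\le L/80$, the common value is $(1+L/\kappa)/2$.}

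\section{Introduction}
An agent that learns from a stream $u(t)$ has to choose its weights $\q(t)\in\R^n$ while the stream is still running. The variational theory begun in~\cite{tcs} grades the whole history of these choices by one number, the cognitive action
\begin{equation}
\Gamma_U(\q)=\int_0^T\weight(t)\Bigl(\frac\mu2|\ddot\q|^2+\frac\nu2|\dot\q|^2+\gamma\,\dot\q\cdot\ddot\q+\frac\kappa2|\q|^2+U(\q,t)\Bigr)\,dt,
\label{action}
\end{equation}
where $U(\q,t)$ is the loss on the input $u(t)$. Betti and Gori~\cite{bg} proved that~\eqref{action} has a global minimizer among the trajectories with given initial position and velocity.

Two obstructions separate this minimizer from a learning algorithm. The first is causality: two of the four boundary conditions of the Euler--Lagrange equation are imposed at time $T$. The second is that the losses of neural networks are not convex, so that solving this equation is not enough. The usual ways around the first obstruction modify the problem. In~\cite{cal} the input is switched off from time to time, so that the final conditions hold approximately. In the approach of Liero and Stefanelli~\cite{stefanelli}, advocated in~\cite{bg}, one takes $\weight=e^{-t/\varepsilon}$, scales the kinetic terms with $\varepsilon$ and lets $\varepsilon\to0$. This leads to the heavy ball equation
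\[m\ddot\q+\eta\dot\q+\nabla U=0.\]
Neither approach says how close a causal agent can come to the minimum of a \emph{given} action, or whether an agent with access to the future could in practice do better.

We answer both questions for potentials with $U\ge0$ and $-\ell I\le\nabla^2U\le LI$. Say that a learner has \emph{factor} $C$ if its action never exceeds $C$ times the least one; for causal learners this is the competitive ratio. We compute the threshold $\Con$ for causal learners and the threshold $\Coff$ for learners that see the future but make a limited number of passes through the data (Table~\ref{table}). The first expresses a lack of information and the second the difficulty of a search. Nevertheless, on an infinite horizon there is a critical curvature $\ell^\sharp$ such that
\[
\Con>\Coff\quad\hbox{if }\ell<\ell^\sharp,\qquad\quad
\Con=\Coff=\frac{1+L/\kappa}{1+L/\ell}\quad\hbox{if }\ell\ge\ell^\sharp .
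\]
For small $\kappa/L$ one has $\ell^\sharp=O(\kappa^{1/4}L^{3/4})$, so the standard class of $L$-smooth losses, $\ell=L$, falls in the second case.

\begin{table}[t]
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
{\bf Future} & {\bf Access to the potential} & {\bf Dimension-free threshold}\\
\midrule
known & unlimited & $1$\\
known & subexponentially many passes & $\Coff$ (Theorem~\ref{thm:off})\\
unknown & unlimited, up to the present & $\Con$ (Theorem~\ref{thm:on})\\
unknown & gradient at the current weights & $\Con$ (Theorem~\ref{thm:on})\\
\bottomrule
\end{tabular}
\caption{How closely the least action can be approached.}
\label{table}
\end{table}

The closest earlier results concern online optimization with movement costs in discrete time. With a quadratic cost on the velocity, the optimal ratio is known for strongly convex losses~\cite{robd} and for convex losses with quadratic growth~\cite{he}. Costs on higher differences are treated in~\cite{shi}, and linear systems with a fixed quadratic cost in~\cite{goel-hassibi,sabag}. For non-convex losses, the upper bounds in~\cite{lin,zhang} assume that each loss grows away from a global minimizer, which the algorithm must compute. We use neither assumption, and we know of no earlier exact ratio for smooth non-convex losses.

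Some of our tools are classical. The coupling of a forward and a backward Riccati equation comes from $H^\infty$ control~\cite{dgkf}. Hiding a minimum in a random direction goes back to~\cite{ny}, and Lemma~\ref{lem:tangent} is related to the interpolation inequalities of~\cite{taylor}. The new ingredient is that, once a factor $C$ is fixed, non-convexity acts exactly like a repulsive quadratic potential of strength $\ell L/(C(L+\ell)-\ell)$. The same number governs the upper and the lower bounds in both problems.

Section~\ref{sec:2} puts the action in normal form and proves this last assertion. Section~\ref{sec:3} treats causal learners and Section~\ref{sec:4} learners with foresight. Section~\ref{sec:5} compares the two thresholds, and Section~\ref{sec:6} lists what remains open.

\section{The Cognitive Action}
\label{sec:2}
Let $\mu>0$, $\nu,\kappa\ge0$ and $\gamma^2\le\mu\nu$. We treat two cases together. In the \emph{finite} case, which is that of~\cite{bg}, $T<\infty$ and $\weight$ is measurable and lies between two positive constants. In the \emph{lifelong} case $T=\infty$, $\weight\equiv1$ and $\kappa>0$. In both,
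\[\dom\Gamma=\{\q\in H^2((0,T);\R^n)\mid \q(0)=\q^0,\ \dot\q(0)=\q^1\}.\]

Fix $\ell,L>0$. A potential $U\colon\R^n\times(0,T)\to[0,\infty)$ is \emph{admissible} if it is measurable in $t$, if $U(0,\cdot)\in L^1$, and if
\begin{equation}
U(\q,t)+\frac\ell2|\q|^2\quad\hbox{and}\quad\frac L2|\q|^2-U(\q,t)\quad\hbox{are convex in }\q.
\label{curv}
\end{equation}
Then $\nabla U$ exists and is Lipschitz in $\q$, uniformly in $t$. Evaluating $U\ge0$ at $\q-\nabla U/L$ gives $|\nabla U|^2\le2LU$.

A \emph{learner} assigns a trajectory $\q[U]\in\dom\Gamma$ to every admissible $U$, possibly using a random seed. It has \emph{factor} $C$ if
\[\EE\,\Gamma_U(\q[U])\le C\inf\Gamma_U\qquad\hbox{for every admissible }U.\]
It is \emph{causal} if, for each seed, potentials that agree on $\R^n\times(0,t]$ produce trajectories that agree on $[0,t]$.

\medskip\noindent
{\bf Normal form. }
Write $\xi=(\q,\dot\q)$ for the state. Matrices of size $2\times2$ act on it blockwise, and $|\xi|_X^2=\xi\cdot X\xi$. If $\dot\xi=A\xi+Bf$ and the symmetric matrix $X$ solves
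\begin{equation}
\dot X+A^\top X+XA-XBB^\top X+Q=0,
\label{riccati}
\end{equation}
then direct differentiation gives
\begin{equation}
\frac d{dt}|\xi|_X^2=|f+B^\top X\xi|^2-|f|^2-|\xi|_Q^2.
\label{square}
\end{equation}
If $T<\infty$, the coefficients are bounded and measurable, and $Q\ge0$, then~\eqref{riccati} has a Lipschitz solution $X\ge0$ on $[0,T]$ with $X(T)=0$ (see~\cite{sontag}, Section~8.2).

We claim that there are bounded scalar functions $p_0,p_1$ such that, in terms of the \emph{force} $f=\sqrt{\mu\weight}\,(\ddot\q+p_1\dot\q+p_0\q)$,
\begin{equation}
\Gamma_U(\q)=\Gamma_*+J_U(\q),\qquad J_U(\q)=\int_0^T\Bigl(\frac12|f|^2+\weight\,U(\q,t)\Bigr)dt,
\label{normal}
\end{equation}
where $\Gamma_*$ depends only on the initial data. With this notation $\dot\xi=A\xi+Bf$ and $\sqrt\weight\,\q=H\xi$, where from now on
\[
A=\begin{pmatrix}0&1\\-p_0&-p_1\end{pmatrix},\qquad
B=\frac1{\sqrt{\mu\weight}}\begin{pmatrix}0\\1\end{pmatrix},\qquad
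H=\sqrt\weight\,\begin{pmatrix}1&0\end{pmatrix}.
\]

In the finite case, twice the quadratic part of the Lagrangian is $|f_0|^2+|\xi|_Q^2$, with $f_0=\sqrt{\mu\weight}\,(\ddot\q+\gamma\dot\q/\mu)$ and $Q=\weight\diag(\kappa,\nu-\gamma^2/\mu)\ge0$. Apply~\eqref{square} to the system driven by $f_0$, with $X(T)=0$, and set $f=f_0+B^\top X\xi$. This gives~\eqref{normal}.

In the lifelong case put, for $s\ge0$,
\[
p_0(s)=\sqrt{\frac s\mu},\qquad p_1(s)=\sqrt{\frac\nu\mu+2p_0(s)},\qquad
\mathsf M_s=\mu\begin{pmatrix}p_0(s)p_1(s)&p_0(s)\\p_0(s)&p_1(s)\end{pmatrix}.
\]
Expanding the square shows that
\begin{equation}
\mu|\ddot\q|^2+\nu|\dot\q|^2+s|\q|^2+\frac d{dt}|\xi|^2_{\mathsf M_s}=\mu\,|\ddot\q+p_1(s)\dot\q+p_0(s)\q|^2 .
\label{factor}
\end{equation}
The term $\gamma\,\dot\q\cdot\ddot\q$ is a total derivative and $\xi(t)\to0$ as $t\to\infty$. Hence~\eqref{normal} holds with $p_i=p_i(\kappa)$, and the eigenvalues of $A$ have negative real parts.

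In both cases there is a constant $K$, independent of $n$ and of the finite time $\tau\le T$, such that
\begin{equation}
|\xi(\tau)|^2+\int_0^\tau|\xi|^2\le K\Bigl(|\xi(0)|^2+\int_0^\tau|f|^2\Bigr).
\label{stab}
\end{equation}
In particular $\q\mapsto f$ is a bijection from $\dom\Gamma$ onto $L^2$. A trajectory with $f=0$ will be called a \emph{free motion}. Evaluating~\eqref{normal} on it with $U=0$ shows that $\Gamma_*\ge0$.

\begin{remark}
\label{rem:zero}
Subtracting the free motion from $\q$ preserves admissibility and causality. An upper bound $J_U(\q)\le C\inf J_U$ implies the same bound for $\Gamma_U$, because $\Gamma_*\ge0$. Our lower bounds will make $\EE J_U(\q)-C\inf J_U$ arbitrarily large at fixed $n$, so they also pass to $\Gamma_U$. In the proofs we may therefore take $\q^0=\q^1=0$ and work with $J_U$.
\end{remark}

Let $M$ be the solution of~\eqref{riccati} with $Q=LH^\top H$ and $M(T)=0$. In the lifelong case take $M=\mathsf M_{\kappa+L}-\mathsf M_\kappa$, which solves the same equation by~\eqref{factor}. In both cases~\eqref{square} gives
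\begin{equation}
|x|^2_{M(\tau)}=\min\Bigl\{\int_\tau^T\bigl(|f|^2+L\weight|\q|^2\bigr)\Bigm|\xi(\tau)=x\Bigr\}.
\label{M}
\end{equation}
Thus $M$ is bounded, and positive definite for $\tau<T$.

Let $\mathcal T$ be the set of scalar $\phi\in H^2(0,T)$ with $\phi(0)=\dot\phi(0)=0$, and let $\xi_\phi$ and $f_\phi$ be the state and the force of $\phi$. The bottom of the spectrum of the quadratic part of the action is
\[\lambda=\inf_{\phi\in\mathcal T\setminus\{0\}}\frac{\int_0^Tf_\phi^2}{\int_0^T\weight\phi^2}.\]
It is positive by~\eqref{stab}. In the lifelong case the numerator is $\int(\mu\ddot\phi^2+\nu\dot\phi^2+\kappa\phi^2)$, and slowly varying test functions give $\lambda=\kappa$.

\medskip\noindent
{\bf Non-convex potentials. }
To a factor $C>1$ we associate the positive constants
\[
\theta=\frac1C,\qquad\sigma=\frac1{C-1},\qquad\beta=\frac{1-\theta}L,\qquad b=\frac1{1+\ell\beta},\qquad a=\theta b,
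\]
\begin{equation}
c=c(C)=a\ell=\frac{\ell L}{C(L+\ell)-\ell},\qquad d=\frac a\beta=\sigma L-c .
\label{c}
\end{equation}
Note that $(1+\sigma)(1-\theta)=1$ and $(1+\sigma)\theta=\sigma$. The first lemma says that, when $U$ is compared with $\theta U$, the negative curvature $\ell$ may be replaced by $c$.

\begin{lemma}
\label{lem:tangent}
Let $U\colon\R^n\to[0,\infty)$ satisfy~\eqref{curv}, let $\q,z\in\R^n$ and put $g=\nabla U(\q)$. Then
\[
U(\q+z)-\theta U(\q)\ \ge\ a\,g\cdot z-\frac c2|z|^2+\frac{a\beta}2|g|^2\ =\ \frac d2|z+\beta g|^2-\frac{\sigma L}2|z|^2 .
\]
\end{lemma}

\begin{proof}
Let $g'=\nabla U(\q+z)$ and $y\in\R^n$. By Young's inequality and $|g'|^2\le2LU(\q+z)$, we have $g'\cdot y\le(C-1)U(\q+z)+\sigma L|y|^2/2$. The two bounds in~\eqref{curv} therefore give
\[
U(\q)+g\cdot(z+y)-\frac\ell2|z+y|^2\le U(\q+z+y)\le C\,U(\q+z)+\frac{|y|^2}{2\beta}.
\]
The choice $y=b\beta(g-\ell z)$ yields
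\[C\,U(\q+z)-U(\q)\ge b\Bigl(g\cdot z-\frac\ell2|z|^2+\frac\beta2|g|^2\Bigr).\]
Multiply by $\theta$. The equality in the statement follows from~\eqref{c}.
\end{proof}

The second lemma shows that $c$ is attained, and that it can be attained in many directions at once.

\begin{lemma}
\label{lem:wells}
Put $h=\ell(L+\ell)b^2/(2L)$. For a nonempty closed convex subset $S$ of the unit ball, let
\[V_S(\q)=h-\frac\ell2|\q|^2+\frac{L+\ell}2\dist^2(\q,bS).\]
Then $V_S$ is nonnegative and satisfies~\eqref{curv}, and $V_S(v)\le\theta h-c/2$ for every unit vector $v\in S$.
\end{lemma}

\begin{proof}
Both $\dist^2(\q,bS)$ and $|\q|^2-\dist^2(\q,bS)=\max_{y\in bS}(2\q\cdot y-|y|^2)$ are convex, which gives~\eqref{curv}. Since $(L+\ell)b=L+c$, completing the square gives
\[V_S(\q)=\min_{y\in S}\Bigl\{h\,(1-|y|^2)+\frac L2\Bigl|\q-\Bigl(1+\frac cL\Bigr)y\Bigr|^2\Bigr\}\ge0 .\]
Taking $\q=y=v$ we get $V_S(v)\le c^2/(2L)$, while $\theta h=c(L+c)/(2L)$.
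\end{proof}

We shall rescale such functions by $V^{[s]}(\q)=s^2V(\q/s)$ for $s\ne0$, and $V^{[0]}(\q)=L|\q|^2/2$. This preserves~\eqref{curv} and nonnegativity.

\section{Causal Laws of Learning}
\label{sec:3}
For $C>1$ define
\begin{equation}
\Theta(C)=\sup_{\tau,\phi}\ \frac{c\int_0^\tau\weight\phi^2+\sigma\,|\xi_\phi(\tau)|^2_{M(\tau)}}{\int_0^\tau f_\phi^2},
\label{Theta}
\end{equation}
where $\tau\in(0,T]$ is finite and $\phi\in\mathcal T$ is not identically zero on $(0,\tau)$. The first term measures what a clairvoyant agent gains before $\tau$ by following the right well among many. The second measures what it gains by being in the right place when that well is revealed.

By~\eqref{stab}, $\Theta$ is finite. For $C<C'$ the ratio $\Theta(C')/\Theta(C)$ lies between $c(C')/c(C)$ and $\sigma(C')/\sigma(C)$. Hence $\Theta$ is continuous, strictly decreasing, and tends to $0$ at infinity. It tends to $\infty$ as $C\to1$, because $M(\tau)>0$ for $\tau<T$. We can thus define $\Con>1$ by
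\[\Theta(\Con)=1 .\]

\begin{lemma}
\label{lem:N}
If $C>\Con$ and $\Omega$ is large enough, the solution of
\begin{equation}
\dot N+A^\top N+NA+NBB^\top N+cH^\top H=0,\qquad N(0)=\Omega I,
\label{N}
\end{equation}
exists on the whole time interval, and $Y:=N-\sigma M\ge\rho I$ for some $\rho>0$.
\end{lemma}

\begin{proof}
Consider a scalar solution of $\dot\xi=A\xi+Bf$ with arbitrary initial state, and let $\mathcal Q=c\int_0^\tau|H\xi|^2+\sigma|\xi(\tau)|^2_{M(\tau)}$. Split $\xi$ into a free motion and a solution starting from zero. Then $\sqrt{\mathcal Q}\le\sqrt{\Theta(C)}\,\|f\|_{L^2(0,\tau)}+K'|\xi(0)|$, with $K'$ independent of $\tau$. Since $\Theta(C)<1$, Young's inequality and~\eqref{stab} give, for large $\Omega$, a $\rho>0$ independent of $\tau$ such that
\begin{equation}
\Omega|\xi(0)|^2+\int_0^\tau f^2-\mathcal Q\ge\rho|\xi(\tau)|^2 .
\label{coercive}
\end{equation}
The matrix $-N$ solves~\eqref{riccati} with $Q=-cH^\top H$. So, as long as $N$ exists,
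\begin{equation}
|\xi(\tau)|_{N(\tau)}^2=\Omega|\xi(0)|^2+\int_0^\tau\bigl(f^2-c|H\xi|^2-(f-B^\top N\xi)^2\bigr).
\label{Nidentity}
\end{equation}
Prescribe $\xi(\tau)$ and solve backwards. The choice $f=B^\top N\xi$, together with~\eqref{coercive}, gives $N(\tau)\ge\sigma M(\tau)+\rho I$. The choice $f=0$ bounds $N$ from above on bounded intervals. Hence $N$ cannot blow up.
\end{proof}

Conversely, if a solution of~\eqref{N} exists and satisfies $N\ge\sigma M$ throughout, then~\eqref{Nidentity} gives $\Theta(C)\le1$. So $\Con$ can be computed from two $2\times2$ Riccati equations, whatever the number of weights.

Our law of learning uses an auxiliary variable $e(t)\in\R^n\times\R^n$, with $e(0)=0$:
\begin{equation}
\begin{aligned}
&\sqrt{\mu\weight}\,(\ddot\q+p_1\dot\q+p_0\q)=(1+\sigma)B^\top Me,\\
&\dot e=(A-BB^\top M)e-d\,Y^{-1}H^\top\bigl(He+\beta\sqrt\weight\,\nabla U(\q,t)\bigr).
\end{aligned}
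\label{law}
\end{equation}
Like the Euler--Lagrange equation of~\eqref{action}, this system has order four in each weight. Here, however, all the conditions are imposed at $t=0$.

\begin{theorem}
\label{thm:on}
If $C>\Con$, the law~\eqref{law} is a causal learner with factor $C$ in every dimension. If $1<C<\Con$, there is $n_0$ such that for $n\ge n_0$ no causal learner, deterministic or randomized, has factor $C$.
\end{theorem}

\begin{proof}
{\it Well-posedness.} Written as a first order system, \eqref{law} is measurable in $t$ and uniformly Lipschitz in $(\xi,e)$, and $\nabla U(0,\cdot)\in L^2$. It has therefore a unique global solution, which depends causally on $U$.

\smallskip
{\it Upper bound.} Let $\q'\in\dom\Gamma$ have state $\xi'$ and force $f'$. Put
\[
\zeta=\xi'-\xi,\qquad\delta=f'-f,\qquad y=\zeta-e,
\]
\[
r=\delta+B^\top Me=\delta+(1-\theta)f,\qquad\iota=He+\beta\sqrt\weight\,\nabla U(\q,t),
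\]
so that
\[\dot\zeta=A\zeta+B\delta,\qquad\dot y=Ay+Br+d\,Y^{-1}H^\top\iota .\]
We must show that
\[\mathcal D=|f'|^2+2\weight U(\q',t)-\theta\bigl(|f|^2+2\weight U(\q,t)\bigr)\]
has nonnegative integral. We have $|f'|^2-\theta|f|^2=(1+\sigma)|r|^2-\sigma|\delta|^2$, so Lemma~\ref{lem:tangent} gives
\[
\mathcal D\ge(1+\sigma)|r|^2-\sigma|\delta|^2+d\,|Hy+\iota|^2-\sigma L|H\zeta|^2 .
\]
By~\eqref{square}, applied to $M$ and to $-N$, and since $d=\sigma L-c$,
\begin{align*}
\frac d{dt}|\zeta|_M^2&=|r+B^\top My|^2-|\delta|^2-L|H\zeta|^2,\\
\frac d{dt}|y|_Y^2&=(1+\sigma)|r|^2-\sigma|r+B^\top My|^2-|r-B^\top Ny|^2+d\,|Hy|^2+2d\,\iota\cdot Hy .
\end{align*}
Combining the last three displays,
\[
\mathcal D-\frac d{dt}\bigl(\sigma|\zeta|_M^2+|y|_Y^2\bigr)\ge|r-B^\top Ny|^2+d\,|\iota|^2\ge0 .
\]
The bracket is nonnegative and vanishes at $t=0$. Hence $\int_0^\tau\mathcal D\ge0$ for every finite $\tau\le T$. In particular $f\in L^2(0,T)$, so $\q\in\dom\Gamma$ also when $T=\infty$, and $J_U(\q)\le CJ_U(\q')$.

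\smallskip
{\it A random potential.} Now let $1<C<\Con$. By~\eqref{Theta} there are $\tau$ and $\phi$ such that
\[\Delta:=c\int_0^\tau\weight\phi^2+\sigma\Sigma-\int_0^\tau f_\phi^2>0,\qquad\hbox{where }\Sigma:=|\xi_\phi(\tau)|^2_{M(\tau)}.\]
Fix an integer $m\ge2(L+\ell)\|\weight\|_\infty K\tau(1+\tau)$, let $n\ge n_0:=m^m$, and put $t_j=j\tau/m$.

Start from $I_0=\{1,\dots,m^m\}$. For $j=1,\dots,m$, divide $I_{j-1}$ into $m$ consecutive blocks of equal size and let $I_j$ be one of them, chosen uniformly at random. Let $\Pi_j$ be the projection onto the coordinates in $I_j$, and let $S_j$ be the unit ball of its range. The set $I_m$ has one element. Let $v$ be the corresponding coordinate vector multiplied by an independent random sign, so that $v\in S_j$ for all $j$. Let $\psi$ be the scalar free motion with state $(1+\sigma)\xi_\phi(\tau)$ at time $\tau$, and define
\[
U(\q,t)=\begin{cases}
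V_{S_j}^{[\phi(t)]}(\q),&t_{j-1}<t\le t_j,\\[2pt]
\frac L2|\q-\psi(t)v|^2,&t>\tau .
\end{cases}
\]
This potential has finitely many realizations, all admissible by Lemma~\ref{lem:wells}. Put
\[G=h\int_0^\tau\weight\phi^2+\frac{(1+\sigma)^2}2\,\Sigma .\]

\smallskip
{\it The least action.} Follow $\phi v$ up to time $\tau$ and then continue optimally. Since $\psi$ is a free motion, \eqref{M} applies to $\q-\psi v$, and the second stage costs $\sigma^2\Sigma/2$. By Lemma~\ref{lem:wells} and $\theta(1+\sigma)^2=\sigma+\sigma^2$,
\begin{equation}
\inf J_U\le\frac12\int_0^\tau f_\phi^2+\Bigl(\theta h-\frac c2\Bigr)\int_0^\tau\weight\phi^2+\frac{\sigma^2}2\Sigma=\theta G-\frac\Delta2 .
\label{opt}
\end{equation}

\smallskip
{\it The action of a causal learner.} We claim that $\EE J_U(\q[U])\ge G$, the expectation being over $U$ and the seed. We may assume that it is finite. By~\eqref{M} the cost after $\tau$ is at least
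\[\frac12\bigl|\xi(\tau)-(1+\sigma)\xi_\phi(\tau)v\bigr|^2_{M(\tau)} .\]
The state $\xi(\tau)$ does not depend on the sign of $v$, so the mean of this quantity is at least $(1+\sigma)^2\Sigma/2$.

Next let $t_{j-1}<t\le t_j$. Since $\dist^2(\q,bS_j)\ge|\q|^2-|\Pi_j\q|^2$,
\[U(\q,t)\ge h\phi(t)^2-\frac{L+\ell}2|\Pi_j\q|^2 .\]
The point $\q(t_{j-1})$ is determined by the seed and by $I_0,\dots,I_{j-1}$. Hence
\[\EE|\Pi_j\q(t_{j-1})|^2\le\frac1m\EE|\q(t_{j-1})|^2,\qquad\hbox{while}\quad|\q(t)-\q(t_{j-1})|^2\le\frac\tau m\int_0^\tau|\dot\q|^2 .\]
By~\eqref{stab} it follows that
\[\EE|\Pi_j\q(t)|^2\le\frac{2K(1+\tau)}m\,\EE\int_0^\tau|f|^2 .\]
Our choice of $m$ now gives $\EE\int_0^\tau\weight U\ge h\int_0^\tau\weight\phi^2-\frac12\EE\int_0^\tau|f|^2$. The last term is cancelled by the kinetic part of $J_U$, and the claim follows.

By~\eqref{opt}, some realization of $U$ satisfies $\EE J_U(\q[U])-C\inf J_U\ge C\Delta/2$. Replacing $\phi$ by a large multiple makes $\Delta$ arbitrarily large without changing $m$, as required in Remark~\ref{rem:zero}.
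\end{proof}

\begin{remark}
For a deterministic learner $n_0=m+1$ suffices: take for $S_j$ the unit ball of the orthogonal complement of $\q(t_0),\dots,\q(t_{j-1})$.

The jumps of $U$ in time are not essential either. Let $U^\epsilon(\cdot,t)$ be the average of $U$ over $(t-\epsilon,t)$, with $U=L|\q|^2/2$ for $t\le0$. Then $U^\epsilon$ is admissible and continuous, and it depends causally on $U$. For the potentials above, $\sup_{\q}|U^\epsilon-U|/(1+|\q|)\to0$ in $L^1(0,T)$. By~\eqref{stab}, $|J_{U^\epsilon}-J_U|\le o(1)(1+J_U)$ uniformly on $\dom\Gamma$, so the lower bound persists.
\end{remark}

\section{Learning with Foresight}
\label{sec:4}
We now give the learner the entire signal and count its passes through the data. In a \emph{sweep of rank} $D$ the learner names, for every integer $0\le j<T$, a linear subspace $F_j\subset\R^n$ of dimension at most $D$. It is then told the values of $U$ and $\nabla U$ on all the sets $F_j\times[j,j+1)$. One sweep is enough to evaluate the loss at $D$ arbitrary points per unit of time, or to compute the gradient of the action along a spline with few enough knots. Sweeps may be chosen adaptively and at random, computation between them is free, and the output may be any element of $\dom\Gamma$.

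Define
\[\Coff=\max\Bigl\{1,\ \frac{1+L/\lambda}{1+L/\ell}\Bigr\}.\]
By~\eqref{c}, $c(C)<\lambda$ if $C>\Coff$, and $c(C)>\lambda$ if $1<C<\Coff$.

\begin{theorem}
\label{thm:off}
If $C>\Coff$, there are $k$ and $D$, independent of $n$, and a deterministic learner with factor $C$ that makes $k$ sweeps of rank $D$. If $1<C<\Coff$, there is $\omega>0$ such that, for all large $n$, no randomized learner making at most $e^{\omega n}$ sweeps of rank at most $\omega n$ has factor $C$.
\end{theorem}

\begin{proof}
{\it Upper bound.} Regard $J_U$ as a function of $f\in L^2$. The operator $\mathcal G\colon f\mapsto\sqrt\weight\,\q$ has norm $\lambda^{-1/2}$. Consider the action with a weakened potential,
\[\mathcal F(f)=\frac12\|f\|^2+a\int_0^T\weight\,U(\q,t)\,dt .\]
Its gradient is $f+a\mathcal G^*g$, where $g=\sqrt\weight\,\nabla U(\q,t)$. Since $a\ell=c<\lambda$, the functional $\mathcal F$ is strongly convex with modulus $\alpha=1-c/\lambda$. Its gradient is Lipschitz with constant $\Lambda=1+aL/\lambda$. By Lemma~\ref{lem:tangent}, for every $\delta\in L^2$,
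\[
J_U(f+\delta)-\theta J_U(f)\ge\frac{1-\theta}2\|f\|^2+\frac{a\beta}2\|g\|^2+\langle\nabla\mathcal F(f),\delta\rangle+\frac\alpha2\|\delta\|^2 .
\]
Therefore $J_U(f)\le C\inf J_U$ as soon as
\begin{equation}
\|\nabla\mathcal F(f)\|^2\le\alpha(1-\theta)\|f\|^2+\alpha a\beta\|g\|^2 .
\label{stop}
\end{equation}

Let $P$ be the orthogonal projection onto the functions that are constant on the cells $[i/s,(i+1)/s)$, where $s$ is a positive integer. The norm $\|(I-P)\mathcal G^*\|$ does not depend on $n$, and it tends to zero as $s\to\infty$. In the finite case this holds because $\mathcal G$ is compact. In the lifelong case $\mathcal G^*$ is bounded from $L^2$ to $H^1$, and Poincar\'e's inequality applies on each cell. Fix $s$ so that $a\|(I-P)\mathcal G^*\|^2\le\alpha\beta$. For $f$ in the range of $P$ we then have
\[\|(I-P)\nabla\mathcal F(f)\|^2\le\alpha a\beta\|g\|^2 .\]

Run gradient descent for $\mathcal F$ on the range of $P$, with step $1/\Lambda$ and starting from $0$. Let $f_*$ be the minimizer on this subspace. The iterates satisfy $\|f_k-f_*\|\le\varrho^k\|f_*\|$, where $\varrho<1$ depends only on $\alpha/\Lambda$. Hence
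\[\|P\nabla\mathcal F(f_k)\|\le\frac{\Lambda\varrho^k}{1-\varrho^k}\,\|f_k\|,\]
and~\eqref{stop} holds after a number of steps that depends neither on $n$ nor on $U$. On $[j,j+1)$ the trajectory of an iterate lies in the span of $\q(j)$, $\dot\q(j)$ and $s$ values of the force. So each step takes one sweep of rank $s+2$.

\smallskip
{\it Hiding a well.} Let $1<C<\Coff$. Choose $\ell_1<\ell$ and $L_1<L$ so that $c>\lambda$ still holds when $c$ is computed from $(\ell_1,L_1)$. For the rest of the proof $b$, $c$, $h$, $V_S$ and $V^{[0]}$ refer to this pair. By density there is $\phi\in\mathcal T$, supported in a bounded interval $[0,\tau]$, with
\[\int_0^T\weight\phi^2=1,\qquad4\Delta:=c-\int_0^Tf_\phi^2>0 .\]
If $S$ is the segment from $0$ to a unit vector $v$, then $V_S(\q)=W_0(\q)-\Psi(\q\cdot v)$, where
\[W_0(\q)=h+\frac{L_1}2|\q|^2,\qquad\Psi(x)=(L_1+\ell_1)\max_{0\le r\le b}\Bigl(rx-\frac{r^2}2\Bigr).\]
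The function $\Psi$ vanishes for $x\le0$, and both $\Psi'$ and $\Psi''$ take values in $[0,L_1+\ell_1]$. Let $\epsilon=\Delta/(L_1+\ell_1)$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $R\ge1$ put
\[W_v(\q)=W_0(\q)-\chi(|\q|/R)\,\Psi(\q\cdot v-\epsilon).\]
By Lemma~\ref{lem:wells}, $W_v\ge V_S\ge0$ and $W_v(v)\le\theta h-c/2+\Delta$. Almost everywhere, the Hessian of $W_v$ is $L_1I-\chi\Psi''vv^\top+O(1/R)$ in operator norm, uniformly in $n$. We can thus fix $R$, independently of $n$, so that $W_v$ satisfies~\eqref{curv} with the original $\ell$ and $L$.

The potentials $U_v(\cdot,t)=W_v^{[\phi(t)]}$ and $U_0(\cdot,t)=W_0^{[\phi(t)]}$ are admissible, and
\begin{equation}
\inf J_{U_v}\le J_{U_v}(\phi v)\le\theta h-\Delta .
\label{opt2}
\end{equation}
Put $\epsilon_0=\epsilon/(2R)$. The two potentials and their gradients agree at $(\q,t)$ whenever $t>\tau$, or $\q=0$, or $|\q\cdot v|<\epsilon_0|\q|$.

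\smallskip
{\it Lower bound.} Draw $v$ uniformly from $\{\pm n^{-1/2}\}^n$. The unit sphere of a subspace $F$ of dimension at most $D$ has a $\frac12$-net with at most $5^D$ points. By Hoeffding's inequality, the projection of $v$ on $F$ has norm at least $\epsilon_0$ with probability at most
\[\pi_n=5^De^{-n\epsilon_0^2/8}.\]
We take $D=\omega n+2$, since the translation in Remark~\ref{rem:zero} adds $\q^0$ and $\q^1$ to each subspace.

Fix the seed, run the learner on $U_0$, and let $\q$ be its output. In $k\le e^{\omega n}$ sweeps it names at most $k(\tau+1)$ subspaces with $j\le\tau$. Fix $t$ and add to this list the span of $\q(t)$. With probability at least $1-(k(\tau+1)+1)\pi_n$, the projections of $v$ on all these subspaces have norm less than $\epsilon_0$. In that event the run on $U_v$ receives the same answers and has the same output, and
\[U_v(\q(t),t)=U_0(\q(t),t)\ge h\phi(t)^2 .\]
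If $\omega(1+\log5)<\epsilon_0^2/8$, this probability tends to $1$, uniformly in $t$ and in the seed. Since the Lagrangian is nonnegative, integration gives $\EE J_{U_v}(\q[U_v])\ge(1-o(1))h$. By~\eqref{opt2}, for large $n$ some $v$ satisfies
\[\EE J_{U_v}(\q[U_v])-C\inf J_{U_v}\ge C\Delta/2 .\]
Replacing $\phi$ by a large multiple, with the same $W_v$, makes this gap arbitrarily large and does not affect the probability estimates.
\end{proof}

\begin{remark}
\label{rem:bounds}
We always have $\Coff\le\Con\le1+L/\lambda$. The first inequality holds because $\Theta(C)\ge c/\lambda$. For the second, continue $\phi$ as a free motion after $\tau$. Then~\eqref{M} and $c<\sigma L$ give $\Theta(C)\le\sigma L/\lambda$. Both thresholds diverge as $\ell=L\to\infty$, so without a bound on the curvature no dimension-free guarantee is possible.
\end{remark}

\section{Lifelong Learning}
\label{sec:5}
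In the lifelong case both thresholds are explicit. Let $\mathsf N_s$ be obtained from $\mathsf M_s$ by changing the sign of the off-diagonal entries, so that $\mathsf N_0=\diag(0,\sqrt{\mu\nu})$. Let $C^\sharp$ be the least $C$ such that
\begin{equation}
C(\mathsf M_\kappa+\mathsf N_0)\ge\mathsf M_{\kappa+L}+\mathsf N_0,
\label{sharp}
\end{equation}
and define
\[\ell^\sharp=\frac{L\,C^\sharp}{1+L/\kappa-C^\sharp}.\]
These two numbers do not depend on $\ell$.

\begin{theorem}
\label{thm:life}
In the lifelong case $\Con$ is the least $C>1$ such that
\begin{equation}
c(C)\le\kappa\qquad\hbox{and}\qquad(C-1)\,\mathsf N_{\kappa-c(C)}+C\,\mathsf M_\kappa\ge\mathsf M_{\kappa+L}.
\label{explicit}
\end{equation}
Moreover $\kappa<\ell^\sharp<\infty$, and
\[\Con=\Coff\qquad\hbox{if and only if}\qquad\ell\ge\ell^\sharp .\]
If $L\ge80\kappa$, then $\ell^\sharp\le\min\{L,\ 4\kappa^{1/4}(\kappa+L)^{3/4}\}$ for all $\mu,\nu,\gamma$. In particular, for $\ell=L\ge80\kappa$,
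\[\Con=\Coff=\frac12\Bigl(1+\frac L\kappa\Bigr).\]
\end{theorem}

\begin{proof}
{\it The formula for $\Con$.} By~\eqref{factor}, the inequality $\Theta(C)\le1$ means that, for all $\tau$ and $\phi$,
\begin{equation}
\int_0^\tau\bigl(\mu\ddot\phi^2+\nu\dot\phi^2+s\phi^2\bigr)+|\xi_\phi(\tau)|^2_{\mathsf M_\kappa}\ge\sigma|\xi_\phi(\tau)|^2_{M},\qquad s=\kappa-c .
\label{life}
\end{equation}
Slowly varying $\phi$ with compact support in $(0,\tau)$ show that this forces $s\ge0$.

For $s\ge0$, the infimum of the integral over all $\tau$ and $\phi$ with $\xi_\phi(\tau)=x$ is $|x|^2_{\mathsf N_s}$. Indeed, the path $t\mapsto\phi(\tau-t)$ goes from the state $(x_1,-x_2)$ to the zero state, so~\eqref{factor} gives this lower bound. If $s>0$, the solution of $\ddot z+p_1(s)\dot z+p_0(s)z=0$ with that initial state decays exponentially. Cutting it off at a large time approaches the bound. The case $s=0$ follows because the infimum is nondecreasing in $s$ and $\mathsf N_s$ is continuous.

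Thus~\eqref{life} is equivalent to $s\ge0$ and $\mathsf N_s+\mathsf M_\kappa\ge\sigma(\mathsf M_{\kappa+L}-\mathsf M_\kappa)$. Multiplying by $C-1$ gives~\eqref{explicit}.

\smallskip
{\it Bounds on $C^\sharp$.} Since $M>0$, we have $C^\sharp>1$. Put $x=(1+L/\kappa)^{1/4}>1$. Passing from $\kappa$ to $\kappa+L$ multiplies $p_0$ by $x^2$ and $p_1$ by at most $x$. Therefore, with $p_i=p_i(\kappa)$,
\[
C\,\mathsf M_\kappa-\mathsf M_{\kappa+L}\ge\mu
\begin{pmatrix}(C-x^3)p_0p_1&(C-x^2)p_0\\(C-x^2)p_0&(C-x)p_1\end{pmatrix}.
\]
Since $p_1^2\ge2p_0$, this matrix is positive semidefinite whenever $C\ge x^3$ and
\[\Phi(C):=2(C-x^3)(C-x)-(C-x^2)^2\ge0 .\]
Every such $C$ satisfies~\eqref{sharp}. Now
\begin{gather*}
\Phi(x^4)=x^4(x-1)^2(x^2+1)>0,\qquad\Phi(2x^3)=x^4(4x-3)>0,\\
\Phi(x^4/2)=\frac{x^4}4\bigl(x^2(x-2)^2-4(x-1)\bigr)\ge0\quad\hbox{for }x\ge3 .
\end{gather*}
Hence $C^\sharp<x^4$ and $C^\sharp\le2x^3$, and $C^\sharp\le x^4/2$ when $L\ge80\kappa$.

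\smallskip
{\it The transition.} If $\ell\le\kappa$, then $\Coff=1<\Con$. As $\ell$ runs over $(\kappa,\infty)$, the number $\Coff=x^4/(1+L/\ell)$ increases from $1$ to $x^4$, and it equals $C^\sharp$ at $\ell=\ell^\sharp$. So $\kappa<\ell^\sharp<\infty$.

For $\ell>\kappa$ we have $c(\Coff)=\kappa$. Thus $\Con=\Coff$ if and only if~\eqref{explicit} holds at $C=\Coff$. At this value \eqref{explicit} reduces to~\eqref{sharp}, which holds if and only if $\Coff\ge C^\sharp$, that is, $\ell\ge\ell^\sharp$.

Finally, let $L\ge80\kappa$. Then $\ell^\sharp=LC^\sharp/(x^4-C^\sharp)\le2LC^\sharp/x^4$. This is at most $L$, and also at most $2\kappa C^\sharp\le4\kappa x^3$.
\end{proof}

\begin{remark}
In the lifelong case the law~\eqref{law} can be taken with constant coefficients. By~\eqref{factor} and its time reversal, $N=\mathsf N_{\kappa-c}+\mathsf M_\kappa$ solves the differential equation in~\eqref{N}. For $C>\Con$ we have $N-\sigma M>0$, by~\eqref{explicit} at $\Con$ and the monotonicity of $\mathsf N_s$ in $s$. These are the only properties of $N$ used in the proof of Theorem~\ref{thm:on}.
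\end{remark}

\noindent
{\bf Dissipative dynamics. }
The three theorems also cover the dissipative functional of~\cite{stefanelli,bg} on an infinite horizon,
\[\int_0^\infty e^{-t/\varepsilon}\Bigl(\frac{\varepsilon^2m}2|\ddot\q|^2+\frac{\varepsilon\eta}2|\dot\q|^2+U(\q,t)\Bigr)dt,\]
at every fixed $\varepsilon>0$, provided $e^{-t/\varepsilon}U(0,t)$ is integrable. Substitute $\q=e^{t/(2\varepsilon)}\tilde\q$. The new potential $e^{-t/\varepsilon}U(e^{t/(2\varepsilon)}\tilde\q,t)$ obeys the same bounds~\eqref{curv}. Up to total derivatives, which only change the nonnegative constant $\Gamma_*$, we obtain the lifelong action with
\[\mu=\varepsilon^2m,\qquad\nu=\frac m2+\varepsilon\eta,\qquad\kappa=\frac m{16\varepsilon^2}+\frac\eta{4\varepsilon}.\]
Discounting thus plays the role of weight decay. In particular Remark~\ref{rem:bounds} gives $\Con\le1+16L\varepsilon^2/m$.

\section{Conclusions}
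\label{sec:6}
The existence theorem of~\cite{bg} leaves open how nearly a learning agent can realize the least cognitive action. For smooth non-convex potentials we have found the exact dimension-free answer, both for causal agents (Theorem~\ref{thm:on}) and for agents that know the future but cannot make exponentially many passes (Theorem~\ref{thm:off}). No causal rule has a better worst-case threshold than the Cauchy problem~\eqref{law}, which uses only the gradient at the current weights. In lifelong learning with $\ell\ge\ell^\sharp$, knowing the future does not lower this threshold unless it is combined with an exponentially long search (Theorem~\ref{thm:life}).

Our lower bounds are worst-case statements in large dimension. We have not determined the best factor for a fixed small number of weights, or for the losses of a particular architecture. It also remains open how much look-ahead an efficient learner needs in order to pass from $\Con$ to $\Coff$ when $\ell<\ell^\sharp$.

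\end{document}
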